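# The Price of Precision for Fair $k$-Min-Sum-Radii in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-min-sum-radii problem, a point set is partitioned into at most $k$ clusters so that the sum of their radii is minimal. Drexler, Hennes, Lahiri, Schmidt and Wargalla gave an approximation scheme for constant $k$ in Euclidean spaces of arbitrary dimension. It works for mergeable constraints, which include the common notions of group fairness, and its running time is exponential in $1/\varepsilon$. But how many powers of $1/\varepsilon$ does each cluster really cost?

We show that the answer is one half. We give a deterministic $(1+\varepsilon)$-approximation for every mergeable constraint that runs in time $2^{O(k^2)}\varepsilon^{-(k-1)/2}\,\mathrm{poly}(n,d)$. The exponent of $1/\varepsilon$ is optimal up to an additive constant. This holds unconditionally for black-box constraints, and under the Strong Exponential Time Hypothesis for a standard fairness constraint. The result depends on Euclidean geometry: in other norms, each cluster can cost a full power of $1/\varepsilon$.

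## 1 Introduction

The *$k$-min-sum-radii* problem ($k$-MSR) asks for a partition of a set $P\subset\mathbb R^d$ of $n$ points into at most $k$ clusters that minimizes the sum of the radii of their minimum enclosing balls. As in $k$-center, a cluster pays for its worst point. As in $k$-median, all clusters contribute to the objective.

In *fair* clustering, the points have colors, and the share of each color in each cluster must lie in a prescribed range [6]. Such a constraint is *mergeable*: the union of two disjoint feasible clusters is feasible. Exact fairness and lower bounds on cluster sizes are mergeable as well.

Drexler et al. [8] gave a $(1+\varepsilon)$-approximation for Euclidean $k$-MSR under any mergeable constraint. They merge optimal clusters until these are well separated, reconstruct the result with the coreset method of [2], and test the candidates for feasibility. This takes time $2^{\mathrm{poly}(k/\varepsilon)}\mathrm{poly}(n,d)$ if the constrained $k$-center problem has a constant-factor approximation. Otherwise the exponent of $n$ grows with $k$ and $1/\varepsilon$.

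Two recent papers suggest a better dependence on $\varepsilon$. Grandoni, Gupta and Yadav [13] approximate the sum of *diameters* under mergeable constraints in time $O(1/\varepsilon)^k\,\mathrm{poly}(n)$, by cutting the point set recursively with balls of random radius. Da Fonseca and Gerard [9], extending [1], solve Euclidean $k$-MSR exactly by recursive cuts in the directions of the support points of the minimum enclosing ball. They also note that a cheap clustering leaves a wide gap in one of these directions. Combining the two ideas gives a running time of $f(k)\,\varepsilon^{-(k-1)}\mathrm{poly}(n,d)$ for $k$-MSR, and we regard this as the bound to beat. It looks natural, since each of $k-1$ cuts has to be located with precision $\varepsilon$. We ask whether it is the true price.

#### Our Result

Half of the exponent can be saved.

**Theorem 1.** *For every $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation for Euclidean $k$-MSR with any mergeable constraint can be computed deterministically in time $2^{O(k^2)}\,\varepsilon^{-(k-1)/2}\,\mathrm{poly}(n,d)$.*

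The degree of the polynomial is a large absolute constant. The algorithm only needs to test whether a given cluster is feasible. The other half of the exponent cannot be saved.

**Theorem 2.** *Fix $k\ge3$, and suppose that an algorithm computes a $(1+\varepsilon)$-approximation for Euclidean $k$-MSR in time $O(\varepsilon^{-a}(nd)^c)$. Then $a\ge (k-1)/2-c$ in each of the following cases.*

1. *The algorithm works for every mergeable constraint given by a feasibility oracle.*
2. *The algorithm works for the fairness constraint of Bera et al. [6], and the Strong Exponential Time Hypothesis (SETH) holds.*

Thus $1/2$ is the smallest $\beta$ for which a running time of $f(k)\,\varepsilon^{-\beta k}\,\mathrm{poly}(n,d)$ is possible. If $f$ may also depend on $d$, then every $\beta>0$ is possible (Theorem 11).

**How We Obtain the Square Root.** Normalize the optimum to 1, and call a cluster large if its radius is well above $\sqrt\varepsilon$. There are three situations.

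- The clusters leave gaps of width about $\sqrt\varepsilon$, as seen from the support points. Then about $1/\sqrt\varepsilon$ candidate cuts suffice.
- At most one cluster is large. The gaps may now be as narrow as $\varepsilon$. However, the curvature of the Euclidean ball lets us search only two windows of width about $\sqrt\varepsilon$. Again $1/\sqrt\varepsilon$ candidates suffice (Section 2.2).
- Several clusters are large and the gaps are narrow. We show that the large clusters can then be ordered so that every prefix, together with some of the small clusters, is described *exactly* by 13 balls centered at input points (Section 2.3). A single dynamic program makes all these cuts at polynomial cost, and each resulting piece is in the second situation.

The third step is the main one. Small clusters may sit between two almost touching large ones. An arbitrary constraint does not allow us to misplace even one of their points.

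**Further Related Work.** For unconstrained Euclidean $k$-MSR, Bandyapadhyay, Lochet and Saurabh [4] give a scheme with running time $2^{O((k/\varepsilon^2)\log k)}dn^3$. Banerjee et al. [5] achieve $O(kn)+(1/\varepsilon)^{O(dk)}$ in doubling dimension $d$. The exact algorithm of [9] tries $O(dn)$ cuts on each of $k-1$ levels of recursion. With centers at input points, the unconstrained problem is solvable in polynomial time in fixed dimension [11], and it has a PTAS in general metrics [14]. For mergeable constraints in general metrics, the parameterized approximation ratio was improved from $6+\varepsilon$ [7] to $4+\varepsilon$ [3] and $2+\varepsilon$ [13]; see also [10].

**Preliminaries.** Points may coincide. We write $B(c,r)$ for a closed ball, $\mathrm{MB}(X)$ for the minimum enclosing ball of $X$, and $r(X)$ for its radius. A *clustering* $\mathscr C$ of $Q\subseteq P$ is a partition of $Q$ into at most $k$ non-empty clusters. Its cost is $\mathrm{cost}(\mathscr C)=\sum_{C\in\mathscr C}r(C)$, and it is feasible if all its clusters are. We assume that $P$ has a feasible clustering.

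A set *respects* a cluster if it contains the cluster or is disjoint from it. Boolean combinations of sets that respect a cluster respect it too.

A clustering is *irreducible* if $r(\bigcup\mathscr D)>\mathrm{cost}(\mathscr D)$ for every subfamily $\mathscr D$ of at least two clusters. Subfamilies inherit this property. By mergeability, an optimal feasible clustering with the fewest clusters is irreducible (cf. [9]).

Let $\mathrm{MB}(Q)=B(o,R)$. It is well known that $o$ lies in the convex hull of the points of $Q$ at distance $R$ from $o$. So these points carry a probability distribution $\mu_Q$ with mean $o$, which we call a *support distribution*. For $p\sim\mu_Q$ and every $g\in\mathbb R^d$,
$$\mathbb E\|p-g\|^2=R^2+\|g-o\|^2,\qquad \mathbb E\|p-g\|\ge\frac{\mathbb E\langle p-g,\,p-o\rangle}{R}=R. \tag{1}$$
(For $R=0$, the bound $\mathbb E\|p-g\|\ge R$ is trivial.) Support distributions are exactly the distributions on $Q$ of maximum variance. One can therefore be computed in polynomial time by convex quadratic programming [15].

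We count arithmetic operations, including square roots, at unit cost. The term $\mathrm{poly}(n,d)$ also covers the bit length of the rational input and the time for one feasibility test.

## 2 Half a Power of $1/\varepsilon$ per Cluster

Algorithm 1 describes our method. It uses the parameters
$$\delta=10^{-5}\sqrt{\varepsilon/k},\qquad \lambda=1000\cdot501^k,\qquad \Lambda=2\lambda+1,\qquad \pi=\frac{\delta}{6\Lambda 2^k},$$
and two families of subsets.

**Definition 3.** For $p\in Q$, let $D_p=\max_{x\in Q}\|x-p\|$. A *random cut of width $w$* is the set $Q\cap B(p,t)$, where $p\sim\mu_Q$ and a fair coin decides whether $t$ is uniform in $[0,w]$ or in $[D_p-w,D_p]$. A ball of negative radius is empty. The family $\mathrm{Cuts}(Q,w)$ consists of the non-empty proper subsets of $Q$ that occur with probability at least $\pi$.

**Definition 4.** A *region* of $Q$ is the intersection of $Q$ with a Boolean combination of at most 13 balls centered at points of $Q$.

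There are at most $1/\pi$ sets in $\mathrm{Cuts}(Q,w)$, and there are $O(n^{26})$ regions. Both families can be listed in polynomial time after sorting $Q$ by the distance from each of its points.

### 2.1 The Algorithm and the Shadow Lemma

As in [13], a call returns a table $T$. The entry $T[i]$ is either a feasible clustering of $Q$ with at most $i$ clusters, or "none", which has infinite cost.

Suppose that we have tables for the parts of a partition of $Q$. To *update* $T$ with them, we consider all ways to choose one entry per part with indices summing to at most $i$. The union of these entries replaces $T[i]$ if it is cheaper.

```
Algorithm 1: CARVE(Q, j, w)
Input:  a set Q ⊆ P, a budget j ≥ 1, a width w > 0 or the symbol ⊥
Output: a table T[1..j]

1  set all T[i] to {Q} if Q is feasible, and to "none" otherwise
2  if j = 1 or r(Q) = 0, return T
3  let w' = 2r(Q) if w = ⊥, and w' = w otherwise
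4  for all X in Cuts(Q, w'):
5      update T with CARVE(X, j−1, w) and CARVE(Q∖X, j−1, w)
6  if w = ⊥:
7      for all regions X ⊊ X' of Q: compute CARVE(X'∖X, j, Λδ·r(Q))
8      for all chains of regions ∅ = X_0 ⊊ X_1 ⊊ … ⊊ X_s = Q:
           update T with the tables of the sets X_i∖X_(i−1)
9  return T
```

Line 8 is carried out by dynamic programming. We process the regions by increasing size and store the best solution for each region and each number of clusters.

For the analysis, fix a clustering $\mathscr C$ of $Q$ and a point $p\in Q$. The *shadow* of a cluster $C$ with $\mathrm{MB}(C)=B(c,r)$ is the interval $[\|p-c\|-r,\ \|p-c\|+r]$. It contains the distances from $p$ to all points of $C$.

A level $t\in[0,D_p]$ is *free* if it lies in no shadow. In that case $Q\cap B(p,t)$ is a non-empty proper subset of $Q$ that respects all clusters. Let $F(p)$ be the measure of the set of free levels.

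We also measure how much shadow length is wasted. Let $\nu_p(t)$ be the number of shadows that contain $t$, and put
$$N_p(t)=\int_{-\infty}^t\nu_p,\qquad V_p(t)=N_p(t)-\bigl|\{s\in[0,t]:\nu_p(s)\ge1\}\bigr|.$$
The function $V_p$ is non-negative, continuous and non-decreasing. The levels up to $t$ that lie in two or more shadows have measure at most $V_p(t)$. With $S=\mathrm{cost}(\mathscr C)$, let $\Omega(p)=\frac1{2S}\int V_p\,\nu_p$, or $\Omega(p)=0$ if $S=0$.

The next lemma uses the weighted center of Goodman and Goodman [12], which was combined with support points in [9]. We use distances in place of linear projections, and we keep track of the waste.

**Lemma 5.** *There is a point $g\in\mathrm{conv}(Q)$ with $\|p-g\|\le S+F(p)-\Omega(p)$ for all $p\in Q$. Consequently, for $p$ drawn from any support distribution of $Q$,*
$$\mathbb E F(p)\ \ge\ r(Q)-S+\mathbb E\,\Omega(p). \tag{2}$$

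*Proof.* If $S=0$, then $F(p)=D_p$, and any $g\in Q$ works. Otherwise let $B(c_i,r_i)$ be the minimum enclosing balls of the clusters, and set $g=\sum_i r_ic_i/S$.

Let $t$ lie in a shadow. The left endpoint of this shadow is at most $D_p$, so every level in $[0,t]$ is free or lies in a shadow. Hence
$$t\le F(p)+N_p(t)-V_p(t),$$
which also holds if $t<0$. Multiply by $\nu_p(t)$ and integrate. Since $\int\nu_p=2S$ and $\int N_p\nu_p=2S^2$, we obtain
$$2\sum_i r_i\|p-c_i\|\le 2SF(p)+2S^2-2S\,\Omega(p).$$
The left side is at least $2S\|p-g\|$. Inequality (2) now follows from (1). ∎

### 2.2 Guessing the Cuts

Call a clustering *$s$-light* if, after deleting one cluster, the remaining radii sum to at most $s$. Non-empty subfamilies inherit this property. For light clusterings, two narrow windows contain enough free levels.

**Lemma 6.** *Let $\tau>0$, let $\mathscr C$ be $\lambda\tau$-light, and let $w=\Lambda\tau$. For every fixed $p\in Q$, the random level $t$ of Definition 3 is free with probability at least $\min\{F(p),\tau\}/(2w)$.*

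*Proof.* Let $[\alpha,\beta]$ be the shadow of the deleted cluster. The other shadows have total length at most $2\lambda\tau=w-\tau$.

If $\alpha\le w$, then $[0,w]$ contains all free levels below $\alpha$. Otherwise $[0,w]$ lies in $[0,D_p]$ and misses $[\alpha,\beta]$, so it contains free levels of measure at least $\tau$.

Likewise, if $\beta\ge D_p-w$, then $[D_p-w,D_p]$ contains all free levels above $\beta$. Otherwise this window lies in $[0,D_p]$ and misses $[\alpha,\beta]$, so it contains free levels of measure at least $\tau$.

In every case, the free measures of the two windows sum to at least $\min\{F(p),\tau\}$. ∎

Inequality (2) alone says little about $\min\{F(p),\tau\}$, because its expectation could come from rare points with very wide gaps. The quadratic term in (1) rules this out.

**Lemma 7.** *Let $\rho>0$ and $\tau=\delta\rho$. If $S+\delta^2\rho\le r(Q)\le\rho$, then $\mathbb E\min\{F(p),\tau\}\ge\delta\tau/3$ for $p\sim\mu_Q$.*

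*Proof.* Let $\mathrm{MB}(Q)=B(o,R)$, take $g$ from Lemma 5, and put $\sigma=R-S$ and $e=\|g-o\|\le R$. The variable $Y=\max\{\|p-g\|-S,\,0\}$ satisfies $Y\le F(p)$ and $Y\le\sigma+e$.

Since $\|p-g\|+S\le3R$, we have $3RY\ge\|p-g\|^2-S^2$. By (1),
$$\mathbb EY\ \ge\ \frac{R^2-S^2+e^2}{3R}\ \ge\ \frac{\sigma+e^2/\rho}{3}.$$
If $\sigma+e\le\tau$, then $\min\{F(p),\tau\}\ge Y$. The claim follows because $\sigma\ge\delta^2\rho=\delta\tau$.

Otherwise $\min\{F(p),\tau\}\ge\tau Y/(\sigma+e)$. The quantity $\sigma+e^2/\rho$ is at least $2e\sqrt{\sigma/\rho}\ge2\delta e$, and it is also at least $2\delta\sigma$. Hence it is at least $\delta(\sigma+e)$, and the claim follows again. ∎

### 2.3 Separating the Large Clusters

We first separate two large clusters without cutting any small one. The number of balls needed depends neither on the number of small clusters nor on the width of the gap.

**Lemma 8.** *Let $C,C'$ be distinct clusters of positive radius in an irreducible clustering of $Q$. Let $\mathscr S$ be a family of other clusters with $\mathrm{cost}(\mathscr S)\le\min\{r(C),r(C')\}/500$. Then some Boolean combination $W$ of at most three balls centered at points of $Q$ contains $C$, is disjoint from $C'$, and respects all clusters in $\mathscr S$.*

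*Proof.* We may replace $W$ by its complement, so the statement is symmetric in $C$ and $C'$. Let
$$M=\mathrm{MB}(C\cup C')=B(o,R),\qquad K=\mathrm{conv}\bigl(\mathrm{MB}(C)\cup\mathrm{MB}(C')\bigr).$$
Let $\mathscr D$ consist of $C$, $C'$ and all clusters of $\mathscr S$ that are contained in $M\cap K$.

*A ball that respects $\mathscr D$.* The minimum enclosing ball of $\bigcup\mathscr D$ is $M$, so $\mu_{C\cup C'}$ is a support distribution of $\bigcup\mathscr D$. Irreducibility gives $R>\mathrm{cost}(\mathscr D)$. By (2), some $p\in C\cup C'$ has a free level $t$ with respect to $\mathscr D$. By symmetry, assume $p\in C$.

The shadow of $C$ contains 0, so it lies below $t$, and $\mathrm{MB}(C)\subseteq B(p,t)$. If the shadow of $C'$ also lay below $t$, then $B(p,t)$ would contain $K\supseteq\bigcup\mathscr D$. This is impossible for a free level. Writing $\mathrm{MB}(C')=B(c,r)$, we conclude that
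$$r(C)\le t<t_0:=\|p-c\|-r.$$

*The point of $\mathrm{MB}(C')$ nearest to $p$ lies deep inside $M\cap K$.* This point is $b=(rp+t_0c)/(t_0+r)$. Put $h=t_0r/(t_0+r)$, so that $h\ge\min\{r(C),r(C')\}/2$. Expanding the squares shows that every $y\in\mathbb R^d$ satisfies
$$\|y-b\|^2=\frac{r\|y-p\|^2+t_0\|y-c\|^2}{t_0+r}-t_0r. \tag{3}$$
Shrinking $B(c,r)$ towards $p$ by the factor $t_0/(t_0+r)$ gives $B(b,h)$. Hence $B(b,h)\subseteq K$.

Since $p,c\in M$, identity (3) gives $\|o-b\|^2\le R^2-t_0r$. The touching balls $B(p,t_0)$ and $B(c,r)$ cover $C\cup C'$, so $R\le t_0+r$. Therefore $R-\|o-b\|\ge t_0r/(2R)\ge h/2$. Together,
$$B(b,h/2)\subseteq M\cap K. \tag{4}$$

*Repairing the cut away from $b$.* From any center, the shadows of $\mathscr S$ have total length $2\,\mathrm{cost}(\mathscr S)<h/100$. So every interval of radii of length $h/100$ contains a radius whose ball respects $\mathscr S$. Choose $t'\in[t_0,t_0+h/100]$ such that $B(p,t')$ respects $\mathscr S$. If this ball misses $C'$, we take it as $W$.

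Otherwise, by (3), every $y\in C'\cap B(p,t')$ satisfies
$$\|y-b\|^2\le\frac{r\,(t'^2-t_0^2)}{t_0+r}\le\frac{2h^2}{100}+\frac{h^2}{100^2}<\Bigl(\frac h7\Bigr)^2.$$
Fix one such $y$. Choose a ball $Z$ around $y$ that respects $\mathscr S$ and has radius in $[2h/7,\ 2h/7+h/100]$. Then $C'\cap B(p,t')\subseteq Z\subseteq B(b,h/2)$. Set
$$W=B(p,t)\cup\bigl(B(p,t')\setminus Z\bigr).$$
This set contains $C$ and misses $C'$.

Each cluster of $\mathscr S$ lies inside or outside $Z$. Outside $Z$, the set $W$ agrees with $B(p,t')$, which respects $\mathscr S$. Inside $Z$, it agrees with $B(p,t)$, which respects $\mathscr D$. By (4), all clusters of $\mathscr S$ inside $Z$ belong to $\mathscr D$. ∎

We can now prove the main technical lemma: if there are few free levels, then a chain of regions cuts the clustering into light pieces.

**Lemma 9.** *Let $\mathscr C$ be an irreducible clustering of $Q$, and suppose that $\mathbb EF(p)\le\gamma$ for $p\sim\mu_Q$ and some $\gamma>0$. Then there are regions $\emptyset=X_0\subsetneq\dots\subsetneq X_s=Q$ that respect all clusters, such that the clusters in each $X_i\setminus X_{i-1}$ form a $\lambda\gamma$-light clustering.*

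*Proof.* Let $\mathrm{MB}(Q)=B(o,R)$ and $S=\mathrm{cost}(\mathscr C)\le R$. If $R<10^5\gamma$, then $S\le\lambda\gamma$, and the chain $\emptyset\subsetneq Q$ suffices. So assume $\gamma\le10^{-5}R$, and put $\omega=1000\gamma\le R/100$. By (2), we have $S\ge R-\gamma$ and $\mathbb E\,\Omega(p)\le\gamma$.

*Step 1: Small and large clusters.* Go through the clusters by increasing radius. Declare the next cluster *small* as long as its radius is at most $500(\omega+\mathrm{cost}(\mathscr S))$, where $\mathscr S$ is the family of small clusters so far. The remaining clusters are *large*.

Each step multiplies $\omega+\mathrm{cost}(\mathscr S)$ by at most 501. So in the end $\mathrm{cost}(\mathscr S)\le501^k\omega=\lambda\gamma$. Every large radius exceeds $\omega$, and Lemma 8 applies to $\mathscr S$ and any two large clusters. It suffices to find a chain in which each step adds at most one large cluster.

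*Step 2: Two viewpoints.* Draw $q,q'$ independently from $\mu_Q$. The variables
$$1+\frac{\langle q-o,\,q'-o\rangle}{R^2}\qquad\text{and}\qquad\frac{\Omega(q)+\Omega(q')}{40\gamma}$$
are non-negative, and their sum has expectation at most $1.05$. Fix an outcome in which the sum is at most $1.05$. Then $\Omega(q),\Omega(q')\le42\gamma$ and $\|q+q'-2o\|^2\le2.1R^2$. Every $x\in Q$ satisfies
$$\|x-q\|^2+\|x-q'\|^2\le4R^2+2R\,\|q+q'-2o\|<2(1.86R)^2.$$
Thus every point of $Q$ is within distance $1.86R$ of $q$ or of $q'$.

We claim that $V_q(1.9R)\le\omega$. Otherwise $V_q(t)=\omega$ for some $t\le1.9R$. Then $N_q(t)\le1.9R+\omega$, and
$$84\gamma R\ \ge\ 2S\,\Omega(q)\ \ge\ \omega\int_t^\infty\nu_q\ \ge\ \omega\,(2S-1.9R-\omega)\ >\ 89\gamma R,$$
a contradiction. The same bound holds for $q'$.

*Step 3: The chain seen from $q$.* Call a level in $[0,1.9R]$ *private* to a cluster if it lies in the shadow of that cluster and in no other shadow. By the claim, a cluster has a private level whenever its shadow meets $[0,1.9R]$ in length more than $\omega$. For a large cluster this happens in both of the following cases:

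- its shadow ends at or below $1.9R$, since the upper half of the shadow then lies in $[0,1.9R]$;
- it has a point within distance $1.86R$ of $q$, since then either the first case applies or the shadow contains $[1.86R,1.9R]$.

Let $A_1,\dots,A_m$ be the large clusters that have private levels, ordered by chosen private levels $\theta_1<\dots<\theta_m$. The shadow of $A_i$ lies above all earlier and below all later of these levels. The shadow of any other large cluster ends above $1.9R$ and avoids these levels, so it lies above all of them.

For $1\le i<m$, Lemma 8 gives a set $W_i$ that contains $A_i$, misses $A_{i+1}$ and respects $\mathscr S$. Define
$$L_i=Q\cap\Bigl(B(q,\theta_i)\cup\bigl(B(q,\theta_{i+1})\cap W_i\bigr)\Bigr).$$
This uses at most five balls. Since the levels are private, $L_i$ respects all small clusters. It contains $A_1,\dots,A_i$ and misses all other large clusters. The sets $L_i$ increase with $i$, because $L_i\subseteq B(q,\theta_{i+1})$. Let $L=L_{m-1}$, or $L=\emptyset$ if $m\le1$.

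*Step 4: Joining the two chains.* Define $A'_1,\dots,A'_{m'}$, $L'_i$ and $L'$ in the same way from $q'$. By Steps 2 and 3, every large cluster is some $A_i$ or some $A'_i$. In the chain
$$\emptyset,\ L_1,\ \dots,\ L,\ \ L\cup L'_1,\ \dots,\ L\cup L',$$
each step adds at most one large cluster. Only $A_m$ and $A'_{m'}$ can be missing at the end. If two large clusters are missing, we take the set $W$ that Lemma 8 gives for them and append $L\cup L'\cup(Q\cap W)$. Finally we append $Q$ and delete repetitions. Every set in the chain respects all clusters and uses at most $5+5+3=13$ balls. ∎

### 2.4 The Main Result

We start with the calls that are made in line 7.

**Lemma 10.** *Let $\rho>0$ and $r(Q)\le\rho$. Let $\mathscr C$ be a feasible $\lambda\delta\rho$-light clustering of $Q$ with $m\le j$ clusters. Then entry $m$ of $\mathrm{CARVE}(Q,j,\Lambda\delta\rho)$ costs at most $\mathrm{cost}(\mathscr C)+m\delta^2\rho$.*

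*Proof.* We use induction on $m$. The set $Q$ is feasible by mergeability. So line 1 proves the claim if $r(Q)\le\mathrm{cost}(\mathscr C)+\delta^2\rho$, and in particular if $m=1$.

Otherwise, Lemmas 6 and 7 with $\tau=\delta\rho$ show that the level of a random cut is free with probability at least $\delta/(6\Lambda)=2^k\pi$. There are at most $2^k$ unions of clusters, so one of them belongs to $\mathrm{Cuts}(Q,\Lambda\delta\rho)$. Both sides of this cut satisfy the assumptions with fewer clusters and budget $j-1$. Line 5 combines their solutions. ∎

*Proof of Theorem 1.* Let $\mathscr C$ be a feasible irreducible clustering of $Q$ with $m\le j$ clusters and cost $S$. We show by induction on $m$ that entry $m$ of $\mathrm{CARVE}(Q,j,\bot)$ costs at most $(1+\varepsilon)S$. The case $m=1$ is line 1. So let $m\ge2$, which implies $R=r(Q)>0$.

If $\mathbb EF(p)>\delta R$, then a random cut of width $2R$ has a free level with probability at least $\delta/4\ge2^k\pi$. Hence $\mathrm{Cuts}(Q,2R)$ contains a union of clusters, and we apply induction to both sides.

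If $\mathbb EF(p)\le\delta R$, then (2) gives $R\le2S$. Take the chain from Lemma 9 with $\gamma=\delta R$, and apply Lemma 10 with $\rho=R$ to each of its differences. Line 8 then finds a feasible clustering with at most $m$ clusters and cost at most
$$S+k\delta^2R\le(1+2k\delta^2)S\le(1+\varepsilon)S.$$
This completes the induction. Since some optimal solution is irreducible, entry $k$ of $\mathrm{CARVE}(P,k,\bot)$ is a $(1+\varepsilon)$-approximation.

For the running time, consider a path in the recursion tree. It uses line 5 at most $k-1$ times, each time with at most $2/\pi=2^{O(k)}\varepsilon^{-1/2}$ choices. It uses line 7 at most once, with $O(n^{52})$ choices. So there are $2^{O(k^2)}\varepsilon^{-(k-1)/2}n^{52}$ calls. Each takes polynomial time apart from its recursive calls. ∎

Applying Lemma 9 at several scales lowers the exponent of $1/\varepsilon$ further, at the price of a factor $d+1$ per cluster.

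**Theorem 11.** *For every integer $\kappa\ge2$ and every $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation for Euclidean $k$-MSR with any mergeable constraint can be computed in time $2^{O(k^2)}(d+1)^{k+O(1)}\,\varepsilon^{-(k-1)/\kappa}\,n^{O(\kappa)}$.*

*Proof.* Use $\delta=10^{-5}(\varepsilon/k)^{1/\kappa}$, and define $\pi$ accordingly. Calls with $w=\bot$ work as before. Their line 7 now starts calls of *stage* 1, which remember $\rho=r(Q)$.

A call of stage $i\in\{1,\dots,\kappa-1\}$ uses the width $\Lambda\delta^i\rho$. It chooses $\mu_Q$ with at most $d+1$ support points, which is possible by Carathéodory's theorem. In Definition 3, it draws $p$ uniformly from these points and uses the threshold $\pi/(d+1)$. Line 5 stays in stage $i$. If $i<\kappa-1$, the call also executes lines 7 and 8, with calls of stage $i+1$.

We claim that, for every feasible irreducible $\lambda\delta^i\rho$-light clustering with $m\le j$ clusters, entry $m$ of such a call has additive error at most $m\delta^\kappa\rho$. We use downward induction on $i$ and, within a stage, induction on $m$. The case $m=1$ is again line 1.

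If some support point has $F(p)\ge\delta^{i+1}\rho$, then Lemma 6 with $\tau=\delta^i\rho$ gives a free level with probability at least $\delta/(2\Lambda(d+1))$. So line 4 tries a union of clusters, and we apply induction to both sides. Otherwise $\mathbb EF(p)\le\delta^{i+1}\rho$. For $i<\kappa-1$, Lemma 9 gives a chain whose differences satisfy the assumptions of stage $i+1$. For $i=\kappa-1$, inequality (2) shows that $\{Q\}$ has error at most $\delta^\kappa\rho$.

The claim replaces Lemma 10 in the proof of Theorem 1, and $2k\delta^\kappa\le\varepsilon$. A path in the recursion tree has at most $k-1$ steps with $2(d+1)/\pi$ choices, and at most $\kappa-1$ steps with $O(n^{52})$ choices. There are at most $2^{k+\kappa}$ ways to interleave them. ∎

## 3 Lower Bounds

Both parts of Theorem 2 use points on the vertices $e_1,\dots,e_d$ of the standard simplex, where $d\ge k+1$ and every vertex is occupied. Call a clustering *extreme* if $k-1$ of its clusters each consist of all points on one vertex, and the last cluster contains everything else.

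**Lemma 12.** *All extreme clusterings have the same cost. If $\varepsilon\le1/(2d^2)$, then every other clustering costs more than $1+\varepsilon$ times as much.*

*Proof.* A cluster that occupies $s$ vertices has radius $\sqrt{1-1/s}$. So an extreme clustering costs $\sqrt{1-1/s_0}<1$, where $s_0=d-k+1\ge2$.

Since $d>k$, every clustering has a cluster that occupies several vertices. Two such clusters cost at least $\sqrt2>1+\varepsilon$. If there is just one, it occupies at least $s_0$ vertices, with equality only if the clustering is extreme. Passing from $s_0$ to $s_0+1$ vertices multiplies the radius by $(1-1/s_0^2)^{-1/2}>1+1/(2d^2)$. ∎

*Proof of Theorem 2(1).* Let $P=\{e_1,\dots,e_d\}$ and $\varepsilon=1/(2d^2)$. Choose a hidden set $Z\subseteq P\setminus\{e_1\}$ of size $k-1$. Declare a cluster feasible if it does not contain $e_1$, or has more than $d-k+1$ points, or equals $P\setminus Z$.

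This constraint is mergeable, because every superset of a feasible set containing $e_1$ is feasible. Exactly one extreme clustering is feasible. By Lemma 12 the algorithm must return it, and so it must find $Z$.

Until the algorithm tests $P\setminus Z$, the answers it receives do not depend on $Z$. For uniformly random $Z$, an algorithm with $T$ tests therefore succeeds with probability at most $(T+1)/\binom{d-1}{k-1}$. So a constant success probability requires on the order of $d^{k-1}$ tests. The assumed running time is $O(d^{2a+2c})$, and hence $2a+2c\ge k-1$. ∎

For the second part we use the following consequence of SETH [16, 17]. Fix $z\ge2$ and $\xi>0$, and consider $z$ lists with a total of $m$ vectors in $\{0,1\}^\ell$. No algorithm decides in time $m^{z-\xi}\,\mathrm{poly}(\ell)$ whether one can pick a vector from each list so that the coordinatewise product is zero.

We can drop the lists by appending $z$ coordinates, the $i$-th of which is 0 exactly on list $i$. The question then becomes whether some $z$ of the $m$ vectors have product zero.

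*Proof of Theorem 2(2).* Let $z=k-1$. Let $v_1,\dots,v_m\in\{0,1\}^\ell$ be given, with $m\ge k$, and let $n_h=\sum_iv_i[h]$. We use the colors $1,\dots,\ell$ and one neutral color. A cluster is fair if every color $h\in\{1,\dots,\ell\}$ makes up at most a $1/(2\ell)$ fraction of it. Set $d=m+1$ and $\varepsilon=1/(2d^2)$, and place the points as follows.

- For $i\le m$, vertex $e_i$ gets $2\ell$ points. There is one point of color $h$ for each $h$ with $v_i[h]=0$, and the rest are neutral. These points form a fair cluster.
- Vertex $e_d$ gets $2\ell m$ points. There are $m+n_h-(z-1)$ points of each color $h$, and the rest are neutral.

Remove from $P$ all points on the vertices $e_i$ with $i\in Z\subseteq\{1,\dots,m\}$. This leaves $2\ell(2m-|Z|)$ points, of which
$$2m-|Z|+\sum_{i\in Z}v_i[h]-(z-1)$$
have color $h$. So $P$ itself is fair. For $|Z|=z$, the remainder is fair exactly if the vectors indexed by $Z$ have product zero.

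An extreme clustering could also split off $e_d$. But the points on $e_d$ are fair only if $n_h\le z-1$ for all $h$, and then any $z$ vectors have product zero. Hence a fair extreme clustering exists if and only if some $z$ vectors have product zero.

By Lemma 12, a $(1+\varepsilon)$-approximate solution is extreme exactly in this case. Since $n=4\ell m$, we can decide the question in time $m^{2a+2c}\,\mathrm{poly}(\ell)$. Under SETH, this forces $2a+2c\ge z=k-1$. ∎

**A Word on Other Norms.** Theorem 1 fails in general normed spaces. Equip the hyperplane $\sum_ix_i=1$ with the maximum norm, and let $P=\{e_1,\dots,e_d\}$ with $d\ge2k$. A ball of radius $r$ encloses $s\ge2$ given vertices exactly if its center has the corresponding $s$ coordinates in $[1-r,r]$ and the others in $[-r,r]$. The hyperplane contains such a center exactly if $r\ge\max\{1/2,\ (s-1)/d\}$.

Extreme clusterings therefore cost $(d-k)/d$, and all others cost at least $(d-k+1)/d$. So Lemma 12 holds already for $\varepsilon=1/d$. The proof of Theorem 2(1) then shows that on the order of $\varepsilon^{-(k-1)}$ feasibility tests are needed for just $1/\varepsilon$ points.
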